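# Can a Good Discriminator Be a Bad Feature Extractor?

Claude

*Autonomous unpublished manuscript*

## Abstract

The discriminator of a generative adversarial net (GAN) is asked for one bit, yet linear classifiers on its hidden layers recover object classes. Mao et al. concluded that adversarial training allows such features without guiding them. We prove that they are forced, in a model where the data are a finite mixture of random fields, the generator is any bounded continuous map from Gaussian noise to field parameters, and the discriminator applies a nonlinear head to pooled local features. First, every optimal discriminator whose width is below a sharp bound has an exactly Bayes-optimal linear probe. Second, when the class evidence is spread over many patches, neither optimality nor a width bound is needed. Against any $\Lambda$-Lipschitz generator, a smooth discriminator that one extra unit can improve by only $o(\Lambda^{-2})$ has an asymptotically Bayes-optimal linear probe, and the order $\Lambda^{-2}$ is sharp. The constants do not depend on the width or on any dimension of the generator. An optimal classifier, in contrast, can be at chance on a second label of the same data. Finally, two idealized training procedures provably reach these features without labels.

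## 1 Introduction

A linear probe is a linear classifier trained on the frozen activations of a network. Its accuracy is the usual measure of a feature extractor. Radford et al. [3] found that pooled convolutional features from the discriminator of a GAN [2] do well by this measure. Springenberg [4] raised a natural objection: a discriminator only has to separate real from generated samples, so it has no evident reason to separate one real class from another.

Mao et al. [1] listed three possible explanations for the success. The features of real samples might be a) guided to differ, b) merely allowed to differ, or c) made to differ earlier in training. They studied the ratio $\alpha=p_g/p_r$ of the generated and real densities, together with the null space of the last linear layer, and settled on b). This leaves open why the features should have anything to do with the classes.

The closest positive argument is that of Song et al. [5]. They observe that a new feature helps a discriminator if its current features are completely uninformative and the generator is wrong on the new one. They expect features to compete again once the discriminator is ahead, and they give no guarantee for a probe. Tosh et al. [6] do obtain linear guarantees from a real-versus-fake task. However, their fake documents are specially designed, and their guarantee concerns outputs evaluated at landmark documents. Linear identifiability theorems [7, 8, 9] use a linear head with many independent outputs, whereas a discriminator has one output. Discriminator dynamics have also been solved for single-layer subspace models [10, 11]. We know of no earlier theorem giving a Bayes-optimal probe on a hidden layer of a nonlinear discriminator against an arbitrary continuous generator.

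Our starting point is a known defect of GANs: a continuous generator must place some mass between separated modes [12, 13, 14]. This happens along *every* direction that separates two classes. In particular, it happens along the part of a class log-likelihood ratio that a linear probe fails to explain. Pooling makes this residual almost independent of everything the discriminator computes. The residual therefore exposes an error that the discriminator has not yet used, however many other errors it has found.

This paper makes the following contributions. a) It determines what an optimal pooled discriminator must encode linearly, and shows that this includes every class log-likelihood ratio (Theorem 1). b) It proves a dimension-free guarantee for discriminators that may be far from optimal (Theorem 2, the main result). c) It shows that classifiers have no such guarantee (Theorem 3). d) It shows that greedy growth, and gradient flow in a Gaussian model, reach the features (Corollary 1 and Theorem 4).

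## 2 Analyze the pooled discriminator as feature extractor

The discriminator maximizes

$$V(D)=E_{p_r}\log D(x)+E_{p_g}\log(1-D(x)). \tag{1}$$

A sample $x$ has $m$ sites, such as pixels or tokens. Site $j$ has a patch $x_{[j]}$, and patches may overlap. A statistic is *pooled* if it has the form

$$T(x)=m^{-1/2}\sum_j t_j(x_{[j]}).$$

Any stack of convolutions followed by global average pooling has this form, up to scale.

Fix a background law $\pi$ and a pooled statistic $U\in\mathbb R^r$ with bounded summands $u_j$. They define random fields $p_\theta$ by

$$\frac{dp_\theta}{d\pi}(x)=L_\theta(x)=e^{\theta\cdot U(x)-A(\theta)},\qquad A(\theta)=\log E_\pi e^{\theta\cdot U}.$$

We write $E_\theta$ for expectation under $p_\theta$. The real and generated laws are

$$p_r=\sum_{y=1}^K\nu_y\,p_{\theta_y},\qquad p_g=E_z\,p_{G(z)}. \tag{2}$$

Here $\nu_y>0$ is the probability of class $y$, the vector $z$ is standard Gaussian of any dimension, and $G$ is bounded and continuous. The generator may drop classes, blend them, or produce artifacts in directions that no real class uses.

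The discriminator is

$$D(x)=H(F(x)), \tag{3}$$

where the feature vector $F\in\mathbb R^k$ is pooled, with summands $f_j$, and the head $H:\mathbb R^k\to(0,1)$ is continuous. A linear probe outputs $\operatorname{softmax}(WF+w_0)$. Its target is the class posterior $P(\cdot\mid x)$, whose logits are, up to constants,

$$\ell_y=(\theta_y-\theta_1)\cdot U .$$

We begin with optimal discriminators.

**Proposition 1** [2]**.** The maximizer of (1) over all functions is $D^*=1/(1+\alpha)$, uniquely up to null sets.

In our model $\alpha(x)=\bar\alpha(U(x))$ for the real analytic function

$$\bar\alpha(u)=\frac{\int e^{\theta\cdot u}\,d\rho'(\theta)}{\int e^{\theta\cdot u}\,d\rho(\theta)}, \tag{4}$$

where $\rho$ and $\rho'$ are the laws of $\theta_y$ and $G(z)$, each multiplied by $e^{-A(\theta)}$.

**Definition 1.** A vector $v$ is *flat* if $\partial_v\bar\alpha=0$ everywhere.

**Proposition 2.** Let $\rho,\rho'$ in (4) be nonzero finite measures. Suppose that $\rho$ has finite support and $\rho'$ has compact connected support. If $v$ is flat, then $v\cdot\theta$ is constant on the support of $\rho$.

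*Proof:* The function $t\mapsto\bar\alpha(tv)$ is constant. The images of $\rho$ and $\rho'$ under $\theta\mapsto v\cdot\theta$ thus have proportional Laplace transforms, so they are proportional measures. Their common support is both finite and connected, hence a single point. ∎

This applies to (2), because the support of $\rho'$ is the closure of the range of $G$.

To pass from the output to the features, consider the *convolutional case*. The sites form a periodic $n\times n$ grid, pixels lie in a cube $[0,1]^d$, and $\pi$ has full support. Patches are $q\times q$ squares, and each pooled statistic uses the same Lipschitz function at every site. This includes ReLU networks. Put

$$M=\lfloor n/(2q-1)\rfloor^2 .$$

The next proposition adapts a theorem on sums of continua [15] to overlapping patches.

**Proposition 3.** In the convolutional case, suppose that the affine hull of the range of a pooled statistic $T$ has dimension at most $M$. Then the range has nonempty interior in that hull.

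*Proof:* Let $\mathcal E$ be the span of all existing two-sided partial derivatives of $T$, over all images and all pixel coordinates. Any two images are joined by coordinate segments, on each of which $T$ is absolutely continuous. So $\mathcal E$ is the direction space of the hull.

Choose a basis of $\mathcal E$ consisting of such derivatives. A derivative at site $j$ depends only on the square of side $2q-1$ centered at $j$, and is unchanged when that square is translated. The grid contains $M$ disjoint such squares. Hence one image $x^*$ realizes all the basis vectors, at the centers of disjoint squares.

Move the corresponding coordinates by $t_1,t_2,\dots$. No patch contains two of the centers, so $T$ changes by $\sum_l g_l(t_l)$, where the $g_l$ are continuous and the $g_l'(0)$ form our basis. In this basis the change is $t+o(|t|)$. By Brouwer's fixed point theorem, the image of such a continuous map contains a ball around $0$. ∎

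**Theorem 1.** In the convolutional case, let $k+r\le M$ and let $D=H\circ F$ be optimal against any generator. Then $v\cdot U$ is an affine function of $F$ for every $v$ orthogonal to all flat vectors. In particular, there are $W,w_0$ such that

$$P(\cdot\mid x)=\operatorname{softmax}(WF(x)+w_0)\qquad\text{for every }x .$$

*Proof:* After discarding redundant coordinates, we may assume that the range of $U$ affinely spans $\mathbb R^r$. Proposition 1 and continuity give $H(F(x))=1/(1+\bar\alpha(U(x)))$ for every $x$.

Apply Proposition 3 to $T=(F,U)$, and let $\mathcal E$ be the direction space of its hull. Then $H(f)=1/(1+\bar\alpha(u))$ for all $(f,u)$ in a nonempty relatively open subset of the hull. The projection of that subset to the $u$ coordinate is open in $\mathbb R^r$.

If $(0,v')\in\mathcal E$, moving along $(0,v')$ leaves $H(f)$ unchanged. So $\partial_{v'}\bar\alpha$ vanishes on an open set, and $v'$ is flat by analyticity. For $v$ orthogonal to the flat vectors, the functional $(f,u)\mapsto v\cdot u$ on $\mathcal E$ therefore vanishes whenever $f=0$. It factors linearly through $f$, which is the first claim. By Proposition 2, this applies to each $v=\theta_y-\theta_1$. ∎

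Nothing more is forced, since the projection of $U$ orthogonal to the flat vectors is itself a pooled feature that admits an optimal head.

The width bound is also sharp. Take $q=d=r=1$, two distinct classes, and a summand $u$ that is not a polynomial. Theorem 1 covers $k\le m-1$. For $k=m$, the first $m$ power sums of the pixels determine their multiset continuously [16], so they admit an optimal head. But $U$ is not an affine function of them.

Theorem 1 is close in spirit to the Darmois–Koopman–Pitman theorem [17], although $F$ is assumed sufficient for only two distributions. Its weakness is exact optimality. We now remove that assumption, along with the width bound, weight sharing and continuity of the pixels. In their place we assume the following, with $R,\Lambda,B\ge1$.

- **(A1)** Under $\pi$ the patches have a dependency graph: two disjoint sets of sites with no edge between them have independent patches. Each site has at most $\kappa$ neighbors, counting itself. For independent pixels and $q\times q$ patches, one can take $\kappa=(2q-1)^2$.
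- **(A2)** $|u_j|\le1$, $E_\pi u_j=0$, $|\theta_y|\le R$ and $|G|\le R$. The map $G$ is $\Lambda$-Lipschitz.
- **(A3)** $|f_j|\le1$, and $H$ is $C^2$ with $|\nabla H|\le B$ and $\|\nabla^2H\|_{\rm op}\le B$. Also $V(D)\ge-\log4$, the value of guessing.

Under (A2), a single patch carries little evidence about the class, while the whole sample can carry a fixed amount. From now on, $c,C>0$ denote constants depending only on $K$, $\min_y\nu_y$, $R$ and $\kappa$.

**Definition 2.** For $b\ge1$, the *one-unit gain* $\varepsilon_b(D)$ is the supremum of $V(\tilde D)-V(D)$ over

$$\operatorname{logit}\tilde D=\operatorname{logit}D+a\cos\big(t(\ell_y-w\cdot F)+\phi\big), \tag{5}$$

where $y\le K$, $|a|\le1$, $|t|\le1$, $|w|\le b$ and $\phi\in\mathbb R$.

Equation (5) adds one pooled channel and one hidden unit, with the rest of the network frozen. Always $\varepsilon_b(D)\le V(D^*)-V(D)$. The gain is also small whenever no single channel helps, among a family that can express the $\ell_y$. Neither of these sufficient conditions uses labels.

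**Proposition 4.** For all $\theta$, we have $\operatorname{Var}_\pi(\theta\cdot U)\le\kappa|\theta|^2$ and $0\le A(\theta)\le\kappa|\theta|^2/2$. For $|\theta|\le R$, both $E_\theta D$ and $E_\theta(1-D)$ are at least $c$.

*Proof:* The variance has at most $m\kappa$ nonzero covariance terms, each at most $|\theta|^2/m$. Jensen's inequality gives $A\ge0$. For the upper bound, color the graph with $\kappa$ colors, as in [18]. The summands of one color are independent. If color $l$ has $m_l$ sites, Hölder's inequality and Hoeffding's lemma give

$$e^{A(\theta)}\le\prod_l\big(e^{\kappa^2|\theta|^2m_l/(2m)}\big)^{1/\kappa}=e^{\kappa|\theta|^2/2}.$$

Thus $E_\pi L_\theta^2\le C$ and $E_\pi L_\theta^{-1}\le C$ for $|\theta|\le R$. For $0\le g\le1$, Cauchy–Schwarz then gives

$$E_\theta g\le C\sqrt{E_\pi g},\qquad E_\pi g\le C\sqrt{E_\theta g}. \tag{6}$$

Both terms of (1) are negative, so each is at least $-\log4$. By Jensen's inequality, $E_{p_r}D\ge1/4$ and $E_{p_g}(1-D)\ge1/4$. The first inequality in (6) transfers these lower bounds to $\pi$, and the second transfers them to every $p_\theta$. ∎

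Next we show that the residual of the probe is nearly Gaussian and nearly independent of the discriminator's output. The proof uses the characteristic function form of Stein's method [19].

**Proposition 5.** Fix $y$ and $1\le b\le m^{1/6}$. There is $w$ with $|w|\le b$ for which the following holds. Let $\xi$ be $\ell_y-w\cdot F$ centered under $\pi$, and put

$$\sigma^2=E_\pi\xi^2,\qquad s(\theta)=E_\pi[\xi\;\theta\cdot U].$$

Then $\sigma^2\le C$ and $s(\theta_y)-s(\theta_1)\ge\sigma^2$. Moreover, for $g\in\{H,1-H\}$, $|\theta|\le R$ and $|t|\le1$,

$$\Big|E_\theta[e^{it\xi}g(F)]-e^{its(\theta)-t^2\sigma^2/2}E_\theta g(F)\Big|\le CB\Big(\frac1b+\frac{b^3}{\sqrt m}\Big). \tag{7}$$

*Proof:* Let $\tau=4\kappa R^2/b^2$, and let $w$ minimize

$$\operatorname{Var}_\pi(\ell_y-w\cdot F)+\tau|w|^2 .$$

Comparison with $w=0$ gives $\sigma^2+\tau|w|^2\le4\kappa R^2$, so $|w|\le b$. The normal equation is $\operatorname{Cov}_\pi(\xi,F)=\tau w$, and this vector has norm at most $C/b$. Also

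$$s(\theta_y)-s(\theta_1)=E_\pi[\xi\ell_y]=\sigma^2+\tau|w|^2 .$$

Apply Proposition 8 (Appendix 1) under $\pi$ to

$$S=(\xi,\ \theta\cdot U,\ F-E_\pi F),\qquad \Psi(S)=e^{it\xi}L_\theta\,g(F).$$

The summands of $S$ have norm at most $\beta=Cb/\sqrt m\le C$. Within distance $\kappa^2\beta$ of $S$, the Hessian of $\Psi$ has norm at most $CBL_\theta$, and $E_\pi L_\theta=1$. The first coordinate of the resulting identity reads

$$E_\pi[\xi\Psi]=\big(it\sigma^2+s(\theta)\big)E_\pi\Psi+\tau w\cdot E_\theta[e^{it\xi}\nabla g(F)]+O(Bb^3/\sqrt m).$$

The middle term is $O(B/b)$. So $\varphi(t)=E_\theta[e^{it\xi}g(F)]$ satisfies

$$\varphi'(t)=\big(is(\theta)-t\sigma^2\big)\varphi(t)+O(B/b+Bb^3/\sqrt m).$$

Multiplying by $e^{-its(\theta)+t^2\sigma^2/2}$ and integrating from $0$ gives (7). ∎

The last ingredient is a quantitative form of Proposition 2. It says that a Lipschitz generator cannot imitate separated atoms, even after reweighting. We combine a squared annihilating polynomial, a standard device in the method of moments [20], with Gaussian isoperimetry, which was applied to generators in [13, 14].

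**Proposition 6.** Let $\mu$ be a measure of total mass at most $1$, supported on at most $K$ points of $[-R',R']$. Suppose that each atom has mass at least $c_0$ and that the support has diameter $\delta$. Let $Y\in[-R',R']$ be a $\Lambda'$-Lipschitz function of a standard Gaussian vector, with $\Lambda'\ge1$, and suppose that

$$c_0\operatorname{Law}(Y)\le\mu'\le\operatorname{Law}(Y).$$

Then

$$\eta:=\sup_{|t|\le1}\Big|\int e^{its}\,d(\mu-\mu')(s)\Big|\ \ge\ \frac{c\,\delta^{2K+1}}{\Lambda'} .$$

In this proposition the constants depend only on $K$, $R'$ and $c_0$.

*Proof:* Assume $\delta>0$. Put $\omega=\min(1/(2K),1/R')$ and $\zeta(s)=e^{i\omega s}$. On $[-R',R']$ we have $|\zeta(s)-\zeta(s')|\ge\omega|s-s'|/2$. List the atoms as $s_1,\dots,s_K$, with repetitions if needed, and let

$$\Pi(\zeta)=\prod_{l=1}^K\big(\zeta-\zeta(s_l)\big).$$

The function $|\Pi(\zeta(s))|^2$ vanishes on the atoms. It is a trigonometric polynomial with frequencies in $[-1,1]$, and the moduli of its coefficients sum to at most $4^K$. Hence

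$$\int|\Pi|^2\,d\mu'\le4^K\eta. \tag{8}$$

Choose consecutive atoms $a<a'$ with $\gamma=a'-a\ge\delta/K$. We first show that $Y$ is often near both of them. Set

$$h=\frac{c_0\omega\gamma}{18}\le1,\qquad\zeta_0=(1+h)\zeta(a),\qquad Q(\zeta)=\frac{h\,\zeta(a)}{\zeta_0-\zeta}.$$

On the unit circle, $\operatorname{Re}Q\ge0$ and $|Q|\le\min(1,h/|\zeta-\zeta(a)|)$. Also $Q(\zeta(a))=1$. Split

$$Q=Q\Big(1-\frac{\Pi^2}{\Pi(\zeta_0)^2}\Big)+Q\,\frac{\Pi^2}{\Pi(\zeta_0)^2}.$$

Since $|\Pi(\zeta_0)|\ge h^K$, the first term is a polynomial of degree $2K-1$ with coefficients $O(h^{-2K})$. The second has modulus at most $h^{-2K}|\Pi|^2$. With (8), this gives

$$\Big|\int Q\,d(\mu-\mu')\Big|\le C\eta h^{-2K}.$$

Now $\operatorname{Re}\int Q\,d\mu\ge c_0$, while $|Q|\le c_0/3$ wherever $|s-a|>\gamma/3$. Therefore

$$P(|Y-a|\le\gamma/3)\ge\frac{2c_0}{3}-C\eta h^{-2K},$$

and the same holds at $a'$. If the last term exceeds $c_0/3$, then $\eta\ge c\gamma^{2K}$, which suffices because $\gamma\le2R'$. Otherwise,

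$$P(Y\le a+\gamma/3)\in[c_0/3,\ 1-c_0/3].$$

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [21] says that the open $t$-neighborhood of a set of measure $\Phi(t_0)$ has measure at least $\Phi(t_0+t)$. Apply it to $\{Y\le a+\gamma/3\}$ with $t=\gamma/(3\Lambda')$. It follows that $Y$ lies in the middle third of $(a,a')$ with probability at least $c\gamma/\Lambda'$. On that interval $|\Pi|^2\ge(\omega\gamma/6)^{2K}$, so (8) gives $\eta\ge c\gamma^{2K+1}/\Lambda'$. ∎

We can now prove the main result.

**Theorem 2.** Assume (A1)–(A3), and let $b\ge1$. There is a linear probe, with rows of $W$ of norm at most $b$, such that

$$E_{p_r}\big\|\operatorname{softmax}(WF+w_0)-P(\cdot\mid x)\big\|_1\le C\left[\Lambda\Big(\sqrt{\varepsilon_b(D)}+\frac Bb+\frac{Bb^3}{\sqrt m}\Big)\right]^{\frac1{4K+2}}. \tag{9}$$

The constant $C$ depends only on $K$, $\min_y\nu_y$, $R$ and $\kappa$.

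*Proof:* Write $\varepsilon=\varepsilon_b(D)$, and let $\eta_0$ be the sum in the round brackets of (9). If $b>m^{1/6}$, then $\eta_0\ge1$ and the claim is trivial. Otherwise fix $y$, and take $w,\xi,\sigma,s$ from Proposition 5.

For $|t|\le1$, add $a\chi$ to the logit of $D$, where $\chi=\cos(t\xi+\phi)$. This has the form (5). The derivative of $V$ at $a=0$ is

$$\dot V=E_{p_r}[(1-D)\chi]-E_{p_g}[D\chi]\in[-2,2],$$

and the second derivative is everywhere at least $-1/2$. The choice $a=\dot V/2$ therefore gains at least $\dot V^2/4$. Since the phase is arbitrary,

$$\big|E_{p_r}[(1-D)e^{it\xi}]-E_{p_g}[De^{it\xi}]\big|\le2\sqrt\varepsilon. \tag{10}$$

Define two measures on the line by

$$\mu=\sum_{l=1}^K\nu_l\,E_{\theta_l}[1-D]\;\delta_{s(\theta_l)},\qquad\mu'=E_z\big[E_{G(z)}[D]\;\delta_{s(G(z))}\big],$$

where $\delta_s$ is the point mass at $s$. Substituting (7) into (10), and using $\sigma^2\le C$, gives

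$$\sup_{|t|\le1}\Big|\int e^{its}\,d(\mu-\mu')(s)\Big|\le C\eta_0 .$$

By Proposition 4, the weights $E_\theta D$ and $E_\theta(1-D)$ lie in $[c,1]$. The linear function $s$ has norm at most $\sigma\sqrt\kappa\le C$, so $Y=s(G(z))$ is bounded by $C$ and is $C\Lambda$-Lipschitz. The support of $\mu$ is bounded by $C$ and has diameter at least $s(\theta_y)-s(\theta_1)\ge\sigma^2$. Proposition 6 now yields

$$\sigma^{4K+2}\le C\Lambda\eta_0 .$$

Do this for every $y$, obtaining rows $w_y$ and residuals $\xi_y$. Choose the biases so that the logits of the probe differ from the true logits by $-\xi_y$. The softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. Since $E_\pi L_\theta^2\le C$, the left side of (9) is at most

$$2E_{p_r}\max_y|\xi_y|\le C\Big(\sum_yE_\pi\xi_y^2\Big)^{1/2}\le C(\Lambda\eta_0)^{1/(4K+2)}. \qquad∎$$

The left side of (9) bounds the excess risk of the plug-in decision for every downstream task whose loss is a $[0,1]$-valued function of the class and the decision. With $b=m^{1/8}$, the last two terms in the round brackets total $2Bm^{-1/8}$. For large $m$, the probe is therefore nearly Bayes-optimal as soon as $\varepsilon_b(D)\ll\Lambda^{-2}$. This order cannot be improved.

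**Proposition 7.** For any data satisfying (A1)–(A2) and any $\Lambda\ge1$, there is a $\Lambda$-Lipschitz generator against which the featureless discriminator $F=0$, $D=1/2$ satisfies

$$\varepsilon_b(D)\le V(D^*)-V(D)\le C\Lambda^{-2}.$$

*Proof:* Let $z$ be scalar. Let $G_0$ be a step function equal to $\theta_y$ on an interval of Gaussian measure $\nu_y$, so that $G_0$ generates $p_r$. Let $G(z)$ be the average of $G_0$ over $[z,z+2R/\Lambda]$. Then $G$ is $\Lambda$-Lipschitz and bounded by $R$, and $P(G\ne G_0)\le2KR/\Lambda$.

The difference $V(D^*)-V(1/2)$ is the sum of the Kullback–Leibler divergences of $p_r$ and $p_g$ from their average. Bounding each by the $\chi^2$ divergence, and then using $p_r\ge\nu_1p_{\theta_1}$ and Minkowski's inequality, gives

$$V(D^*)-V(1/2)\le\int\frac{(p_g-p_r)^2}{p_r+p_g}\le\frac{4P(G\ne G_0)^2}{\nu_1}\sup_{|\theta|\le R}E_\pi\frac{L_\theta^2}{L_{\theta_1}} .$$

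The last expectation equals $e^{A(2\theta-\theta_1)-2A(\theta)+A(\theta_1)}$, which is at most $C$ by Proposition 4. ∎

## 3 Analyze the counterpart – the classifier extractor

Mao et al. argued that a classifier cannot replace the discriminator. The preceding results give this a precise form.

A binary classifier also maximizes (1), with two groups of real classes in place of $p_r$ and $p_g$. Both measures in (4) are then finitely supported, so a flat vector can separate classes. The following example is a version of the two-digit experiment in [5].

**Theorem 3.** There are data satisfying (A1)–(A2), with two binary labels $y'$ and $y''$, for which the following hold.

1. An exactly Bayes-optimal pooled classifier for $y'$ has features from which every predictor of $y''$ has error $1/2$.
2. Fix $\Lambda$ and $B$, and let $m\to\infty$. Against any $\Lambda$-Lipschitz generators, every sequence of discriminators satisfying (A3) and $\varepsilon_{m^{1/8}}(D)\to0$ has linear probes whose plug-in error on $y''$ tends to the limiting Bayes error $\Phi(-R/2)$.

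*Proof:* Under $\pi$, let the pixels $x_j=(x_j',x_j'')$ be independent and uniform on $\{\pm1\}^2$. Let $u_j=x_j/\sqrt2$. Take four equally likely classes with parameters $R(y',y'')/\sqrt2$, where $y',y''\in\{\pm1\}$. Write

$$Z'=m^{-1/2}\sum_jx_j',\qquad Z''=m^{-1/2}\sum_jx_j'' .$$

The class density is proportional to $\exp(R(y'Z'+y''Z'')/2)$, so $(y',x')$ is independent of $(y'',x'')$. The posterior log-odds of $y'$ is $RZ'$. Thus $F=Z'$ admits an optimal classifier and is independent of $y''$.

The Bayes rule for $y''$ is the sign of $Z''$. Given $y''$, the law of $Z''$ converges to $N(Ry''/2,1)$, so the Bayes error tends to $\Phi(-R/2)$. The second claim now follows from Theorem 2. ∎

## 4 Training

We give two procedures that reach good features without labels. The first works in the model of Theorem 2. It needs a number of channels independent of $r$, however many artifacts the generator has.

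Fix a generator and $\varepsilon\in(0,1)$, and let $J=\lceil(\log4)/\varepsilon\rceil$. Take any family of scalar pooled channels, with summands bounded by $1$, that contains each $\ell_y/(2R)$. The learner is not told which members these are. Start from $D=1/2$, and let $F$ be the vector of channels chosen so far, divided by $\sqrt J$.

In round $l$, look for a channel $T$ and a unit

$$a\cos\big(t(2RT-w\cdot F)+\phi\big),\qquad |a|,|t|\le1,\quad|w|\le b_l,$$

whose addition to the logit raises $V$ by more than $\varepsilon$. Add any such pair, or stop if there is none.

**Corollary 1.** Assume (A1)–(A2). There are a schedule $(b_l)$ and a number $m_0$, depending only on $\varepsilon$ and $R$, with the following property. For $m\ge m_0$, the procedure stops with at most $J$ channels, and some linear probe on them makes the left side of (9) at most $C(\Lambda^2\varepsilon)^{1/(8K+4)}$.

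*Proof:* The objective starts at $-\log4$ and stays negative, so there are at most $J$ additions. Before round $l$, the head is a sigmoid of a sum of cosines of affine functions of $F$. Its first two derivatives are bounded by some $B_l\ge1$ that depends only on $J$, $R$ and the earlier terms of the schedule.

Define $b_l=B_l/\sqrt\varepsilon$ recursively. Choose $m_0$ so that $B_lb_l^3/\sqrt{m_0}\le\sqrt\varepsilon$ for all $l\le J+1$. If the procedure stops in round $l$, then $\varepsilon_{b_l}(D)\le\varepsilon$. The sum in the round brackets of (9) is then at most $3\sqrt\varepsilon$. ∎

The second procedure is gradient ascent against a moving generator. We analyze it in the Gaussian model

$$X\sim N(S\theta,I_p),\qquad S\in\mathbb R^{p\times r},\quad S^\top S=I_r,$$

with $\theta$ drawn as in (2). Here $X$ stands for a whitened bank of $p$ pooled filters. The features are $F=WX$, where $WW^\top=I_k$ and $r\le k\le p$.

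The head is kept optimal, and the features follow the projected gradient flow

$$\dot W=\nabla_WV\,(I-W^\top W).$$

Bietti et al. [22] studied this kind of flow for regression on a fixed multi-index target. In our setting the target changes with the generator.

**Theorem 4.** Suppose that the $\theta_y$ affinely span $\mathbb R^r$ and that $W(0)S$ has rank $r$, as holds almost surely for a uniformly random start. Let $G_t$ be any measurable path of $\Lambda$-Lipschitz generators bounded by $R$, on a fixed latent space. Then

$$\|(I-W(t)^\top W(t))S\|_F^2\le C_0e^{-\lambda t},$$

where $C_0,\lambda>0$ do not depend on the path. In particular, the error of the best linear reconstruction of the class logits from $F$ tends to zero.

*Proof:* Let $q_r,q_g$ be the real and generated densities of $F$. Define

$$\Delta(f)=E_{p_r}[\theta\mid F=f]-E_{p_g}[\theta\mid F=f],\qquad N=\int\frac{q_rq_g}{q_r+q_g}\,\Delta\Delta^\top df .$$

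The optimal logit $h=\log(q_r/q_g)$ has gradient $WS\Delta$, and

$$\nabla_WV=E_{p_r}[(1-D)\nabla h\,X^\top]-E_{p_g}[D\,\nabla h\,X^\top].$$

Given $\theta$, the vector $(I-W^\top W)X$ is independent of $F$ and has mean $(I-W^\top W)S\theta$. Hence

$$\dot W=WSNS^\top(I-W^\top W).$$

Put $\Gamma=S^\top W^\top WS$ and $Z=\Gamma^{-1}-I\succeq0$. Then

$$\dot\Gamma=\Gamma N(I-\Gamma)+(I-\Gamma)N\Gamma,\qquad\dot Z=-NZ-ZN .$$

So $\operatorname{tr}Z$ never increases, and $\Gamma\succeq I/(1+\operatorname{tr}Z(0))$ at all times.

We claim that $N$ is positive definite whenever $\Gamma$ is. Form (4) from the real and generated laws of $\theta$, each weighted by $e^{-\theta^\top\Gamma\theta/2}$. Then

$$\Delta(f)=-(\nabla\log\bar\alpha)(S^\top W^\top f).$$

Since $S^\top W^\top$ is onto, $v^\top Nv=0$ implies that $v$ is flat. Proposition 2 and the spanning assumption give $v=0$.

By Arzelà–Ascoli, the allowed generators form a compact set under locally uniform convergence. By dominated convergence, $N$ is continuous in $(W,G)$. So there is $\lambda>0$ with $N\succeq(\lambda/2)I$ for all allowed $G$ and all $W$ satisfying the lower bound on $\Gamma$. Therefore $\operatorname{tr}Z(t)\le e^{-\lambda t}\operatorname{tr}Z(0)$. Finally, the squared norm in the theorem equals $\operatorname{tr}(I-\Gamma)\le\operatorname{tr}Z$. ∎

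## 5 Discussion

Our results concern the pooled layer. Later layers can discard the classes, because the single number $\alpha(x)$ suffices for the task. The null-space argument of [1] concerns the last layer and takes $\alpha$ to be constant on the real support. By Proposition 2, a continuous generator in our model never achieves this when two classes differ.

Theorem 2 and Proposition 7 show that the guaranteed reward for a missing class feature has order $\Lambda^{-2}$. A generator with sharper transitions between modes can thus exert less pressure on the features. This is consistent with the late loss of probe accuracy reported in [22], but we do not prove that it is the cause.

The results have several limits. The data are finite mixtures, and the generator emits samples through the random fields in (2). Theorem 1 allows any class separation but requires exact optimality. Theorem 2 requires a smooth head and many patches. Its constant grows exponentially with $R^2$, and we do not claim that its exponent is optimal. Section 4 uses population objectives and idealized optimization, and it does not show that stochastic gradient descent on a deep discriminator makes the one-unit gain small.

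## 6 Conclusions

For pooled discriminators in this model, the first of the three possibilities of Mao et al. holds: the features are guided. A continuous generator errs along every direction that separates real classes. Any such direction missing from the linear span of the features leaves a gain that one more unit can collect. A discriminator that has exhausted these gains has a nearly Bayes-optimal linear probe for all classes at once, which an optimal classifier need not have.

## Appendix 1

The following estimate is standard in Stein's method. We include its proof to show that no dimension enters.

**Proposition 8.** Assume (A1). Let $X_j$ be a centered vector-valued function of patch $j$, with $|X_j|\le\beta$, and let $S=\sum_jX_j$. For every complex-valued $C^2$ function $\Psi$,

$$\big|E[S\Psi(S)]-\operatorname{Cov}(S)\,E\nabla\Psi(S)\big|\le2\kappa^3m\beta^3\;E\sup_{|h|\le\kappa^2\beta}\|\nabla^2\Psi(S+h)\|_{\rm op}.$$

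*Proof:* Denote the last expectation by $\mathcal M$. Let $S_j$ be the sum of the $X_l$ over the neighbors of $j$, and let $S_j'$ be the sum over sites within graph distance two of $j$. Then $|S_j|\le\kappa\beta$, and $|S_j'-tS_j|\le\kappa^2\beta$ for $0\le t\le1$.

Since $X_j$ is centered and independent of $S-S_j$,

$$E[X_j\Psi(S)]=E\big[X_j(\Psi(S)-\Psi(S-S_j))\big]=\int_0^1E\big[X_jS_j^\top\nabla\Psi(S-tS_j)\big]\,dt .$$

Replacing the argument of $\nabla\Psi$ by $S-S_j'$ changes this by at most $\kappa^3\beta^3\mathcal M$. The new argument is independent of $(X_j,S_j)$, so the result factors as

$$E[X_jS_j^\top]\;E\nabla\Psi(S-S_j').$$

Replacing $S-S_j'$ by $S$ costs at most $\kappa^3\beta^3\mathcal M$ again. Summing over $j$ and using $\sum_jE[X_jS_j^\top]=\operatorname{Cov}(S)$ completes the proof. ∎
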